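# Exact Constants for Active Learning from Noisy and Abstention Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*— In active learning of a threshold, a learner picks points of $[0,1]$ one at a time and asks an oracle for their labels. Yan, Chaudhuri and Javidi studied oracles that may abstain or flip the label, at rates controlled by powers $\alpha$ and $\beta$ of the distance to the threshold. They found the optimal estimation error up to constant and logarithmic factors.**

**We study the leading constant as the error and the failure probability tend to zero. For every $\alpha\ge0$ and $\beta>0$, we determine it exactly when the query budget must hold in expectation. With a fixed budget, as in the original model, the same constant is attained for every $\alpha$ when $1/2\le\beta\le1$. This range cannot be enlarged. Outside it, a fixed budget costs at most twice as many queries.**

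## I. Introduction

An active learner chooses each query after seeing the answers to the previous ones, and tries to locate a decision boundary with few queries. The points it most needs lie near the boundary, where a labeler is most likely to make a mistake or to give no answer.

Yan, Chaudhuri and Javidi [16] modeled both effects for thresholds on $[0,1]$. At distance $t$ from the threshold, their oracle abstains with probability at most $C_1-C_2t^\alpha$. If it answers, the label is wrong with probability at most $\frac12-C_3t^\beta$. For $C_1=1$, their main result puts the best error after $n$ queries at $(C_2C_3^2n)^{-1/(\alpha+2\beta)}$, up to constants and logarithms.

This work replaces that order of magnitude with an asymptotic equality. Let $C_1=1$ and $1/2\le\beta\le1$, and let $\delta\to0$ with $\ln(1/\delta)=o(n)$. We show that the smallest error that $n$ queries can guarantee with probability $1-\delta$ is

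$$
\Big(\frac12+o(1)\Big)\left(\frac{\ln(1/\delta)}{2K\,C_2C_3^2\,n}\right)^{\frac1{\alpha+2\beta}},
\qquad
K=\max_{1/2\le v\le1}v^\alpha\left(\frac{v^\beta+(1-v)^\beta}{2}\right)^2 .
$$

If the budget need only hold in expectation, the formula is exact for every $\beta>0$. An analogous formula holds for $C_1<1$, which includes oracles that never abstain.

The constants reveal a transition that the rates do not show. When $C_1<1$, fixed and expected budgets are asymptotically equivalent if and only if $1/2\le\beta\le1$. For $\beta>1$ the gap persists under every abstention exponent. For $\beta<1/2$ it closes once that exponent is large enough.

We do not determine the fixed-budget constant in the remaining cases, but we locate it within a factor of two. We do not treat $\beta=0$.

## II. Related Work

For noise that grows near the threshold, Castro and Nowak [3] obtained the minimax rate without abstention, up to a logarithm. Ramdas and Singh [13], Locatelli, Carpentier and Kpotufe [11], and Yu, Banerjee and Ritov [18] attain this rate up to logarithms without knowing the noise exponent.

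Sharp constants are known in two neighboring settings. If the mean response has a positive derivative at the threshold, stochastic approximation [14], [10], [12] and the augmented bisection of [18] attain the optimal asymptotic variance. Our constant for $\beta=1$ without abstention is the one this variance predicts. For discrete noisy search with a prescribed noise margin [2], [8], sharp bounds appear in [5], [6]. We know of no earlier sharp constant under a power-law noise condition with positive $\beta\ne1$, or with an answer rate that vanishes at the threshold.

The closest work is [16] and its sequel [17]. Assuming monotone abstention, the sequel adapts to unknown parameters, learns from abstention counts, and treats smooth boundaries in higher dimension. Its bounds also hide constants and logarithms. Like [16], we take the parameters to be known and assume no monotonicity.

Several of our tools are borrowed:

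- Repeating a query until it is answered, and giving competing oracles equal abstention rates, come from [16]. Using abstention counts to locate the threshold comes from [17].
- Our expected budget is the criterion of Kiefer and Weiss [9]. Bounding it through an intermediate distribution follows Hoeffding [7].
- Berlekamp [1] showed for feedback coding that more than two hypotheses can defeat a two-point bound.
- Our random walk is a constant-step Robbins–Monro scheme [14], or up-and-down design [4]. Taking quantiles of the visited points appears in [8], [5].
- Guessing first and verifying afterwards appears in [15], [6].

## III. Preliminaries

We write labels as $\pm1$ and abstention as $\perp$. An *oracle* is a pair of measurable functions $r:[0,1]\to[0,1]$ and $\mu:[0,1]\to[-1,1]$. Independently of the past, a query at $x$ returns $\perp$ with probability $1-r(x)$, and otherwise returns a label with mean $\mu(x)$.

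Fix $0\le C_2\le C_1\le1$, $0<C_3\le\frac12$, $\alpha\ge0$ and $\beta>0$, with $C_2>0$ if $C_1=1$. Put $a(t)=1-C_1+C_2t^\alpha$ and $B=2C_3$, with $0^0=1$. In this notation, the assumption of [16] reads as follows.

**Assumption 1.** *There is a threshold $\theta\in[0,1]$ such that, for all $x\in[0,1]$:*

- *(abstention) $r(x)\ge a(|x-\theta|)$;*
- *(noise) $\mu(x)\ge B(x-\theta)^\beta$ if $x\ge\theta$, and $\mu(x)\le-B(\theta-x)^\beta$ if $x<\theta$.*

A possibly randomized algorithm is *$(\epsilon,\delta)$-correct* if, for every oracle satisfying Assumption 1, it outputs $\hat\theta$ with $|\hat\theta-\theta|\le\epsilon$ with probability at least $1-\delta$. We consider two budgets.

- $N_{\rm fix}(\epsilon,\delta)$ is the least $n$ such that some correct algorithm never makes more than $n$ queries. This is the model of [16].
- $N_{\rm exp}(\epsilon,\delta)$ is the infimum of all $n$ such that some correct algorithm makes at most $n$ queries in expectation against every oracle. Like a fixed budget, this one must be respected even if Assumption 1 fails.

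Clearly $N_{\rm exp}\le N_{\rm fix}$.

*Notation.* Let $(A,\gamma)=(C_2,\alpha)$ if $C_1=1$, and $(A,\gamma)=(a(0),0)$ if $C_1<1$. In both cases $a(t)\ge At^\gamma$, and $a(t)/(At^\gamma)\to1$ as $t\downarrow0$. Put $\kappa=\gamma+2\beta$, $L=\ln(1/\delta)$, and

$$
g(v)=\frac{v^\beta+(1-v)^\beta}{2},\qquad
K=\max_{1/2\le v\le1}v^\gamma g(v)^2,\qquad
N_0=\frac{L}{2KAC_3^2\,(2\epsilon)^{\kappa}} .
$$

Always $1/4\le K\le1$. If $\beta\ge1$ then $K=1/4$. If $\beta\le1$ and $\gamma=0$ then $K=4^{-\beta}$.

Unless stated otherwise, limits are taken as $\epsilon\to0$ and $\delta\to0$, at arbitrary relative speeds, with the model parameters fixed.

## IV. Results

Section IV-A gives the lower bounds, and Section IV-B gives the algorithm and its guarantees. The theorems are proved in the appendix.

### A. Lower Bounds

**Theorem 2.** *For all parameter values, $N_{\rm exp}\ge(1-o(1))N_0$. If $\beta\ge1$, the oracle that forces this many expected queries can be chosen to satisfy Assumption 1.*

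To see where $K$ comes from, take two thresholds $2\epsilon$ apart and a query that divides the gap in the ratio $v:(1-v)$. For abstentions to reveal nothing, both oracles must answer at least at the rate required by the farther threshold. This gives the factor $v^\gamma$. Their label means differ by at least $2B(2\epsilon)^\beta g(v)$, which gives the factor $g(v)^2$.

Under a fixed budget, two overlapping pairs of thresholds can be harder than one pair.

**Theorem 3.** *We have $\liminf N_{\rm fix}/N_0>1$ in each of the following cases:*

1. *$\beta>1$, with any $\gamma\ge0$;*
2. *$\beta<1/2$ and $0\le\gamma\le\gamma_0(\beta)$, for some $\gamma_0(\beta)>0$.*

### B. Algorithm and Analysis

The algorithm first confines $\theta$ to a grid of constant size. It then finds the grid points at which the oracle seldom answers. These points are expensive to label, but each is certified to be near $\theta$. Almost all of the budget is spent at the other points.

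Fix a slack $\eta\in(0,1/8]$. Let $v$ attain the maximum defining $K$, and set

$$
u=1-v,\qquad w=2\epsilon,\qquad h=\eta w,\qquad r_0=A(vw)^\gamma,
$$

$$
\tau=Bw^\beta g(v),\qquad c=Bw^\beta\,\frac{v^\beta-u^\beta}{2},\qquad m_0=\frac{2L}{\tau^2},\qquad m=\lceil(1+3\eta)m_0\rceil .
$$

These choices give

$$
c+\tau=B(vw)^\beta,\qquad c-\tau=-B(uw)^\beta,\qquad N_0=m_0/r_0. \tag{1}
$$

The integer $M\ge2$ below is chosen in Appendix B. It depends only on $\eta$ and the model parameters.

**Algorithm 1.**

1. *Localize.* Use Lemma 7 to find an interval of length $Mh$ that contains $\theta$. Place $M+1$ equally spaced grid points on it, including its ends.
2. *Screen.* Query each grid point $\lceil L/(\tau r_0)\rceil$ times. Call it *quiet* if the fraction of answered queries is below $(1-\eta)r_0$. Let $x_0$ be the rightmost quiet point, or the leftmost grid point if none is quiet. Let $x_0<\dots<x_J$ be the grid points from $x_0$ onward. If $J\le1$, output the midpoint of $[x_0-w,x_J]$ and stop.
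3. *Finish.* Run one of MEDIAN, VERIFY and FIXED.

The finishing procedures use two subroutines.

- **LABEL$(j)$.** For $0<j<J$, query $x_j$ until a label arrives, and return it. Without querying, return $-1$ if $j=0$ and $+1$ if $j=J$.
- **WALK$(c',k)$.** Let $j(z)$ be the index of a point among $x_0,\dots,x_J$ nearest to $z$. Start at $Z_1=x_0$. For $t=1,\dots,k$, set
$$Y_t=\text{LABEL}(j(Z_t)),\qquad Z_{t+1}=Z_t-\frac{h}{\sqrt k}\,(Y_t-c').$$

**MEDIAN.** Run WALK$(c,2m+1)$. Output the median of $Z_1,\dots,Z_{2m+1}$, minus $(v-u)w/2$.

**VERIFY.**

- Draw $k_0=\lceil\eta m_0/(M+1)\rceil$ pilot labels at each index $j$, and let $\hat\mu_j$ be their average.
- Choose $j$ with $\hat\mu_j\le c<\hat\mu_{j+1}$, and $p\in[0,1]$ with $p\hat\mu_j+(1-p)\hat\mu_{j+1}=c$.
- Draw $m$ test labels, each independently from index $j$ with probability $p$ and from $j+1$ otherwise.
- If their average is within $\eta\tau$ of $c$, output $x_j-(v-u)w/2$. Otherwise run MEDIAN.

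**FIXED.**

- If some point is quiet, let $\hat\mu$ be the average of $m$ calls to LABEL$(1)$. With $F(y)=\min\{(y_+/B)^{1/\beta},\,vw+h\}$, output the midpoint of
$$[\,x_1-F(\tau+\hat\mu),\ x_1+F(\tau-\hat\mu)\,]. \tag{2}$$
- If no point is quiet, run WALK$(0,m)$. Output $(\inf\Theta+\sup\Theta)/2$, or $0$ if $\Theta$ is empty, where
$$\Theta=\Big\{\theta'\in[0,1]:\ \sum_{t=1}^mB^2\big(|Z_t-\theta'|-2h\big)_+^{2\beta}<m\tau^2\Big\}. \tag{3}$$

Each walk, the whole pilot, the test, and the sample at $x_1$ count as one *batch* apiece. A batch of $k$ labels may use at most $\lceil(1+4\eta)k/r_0\rceil$ queries. If this cap does not suffice, the algorithm stops and outputs $0$.

**Theorem 4.** *Algorithm 1 yields the following bounds.*

1. *With VERIFY, $N_{\rm exp}\le(1+o(1))N_0$ for all parameter values.*
2. *With FIXED, $N_{\rm fix}\le(1+o(1))N_0$ whenever $\beta\le1$ and $g(v)^2\le1/2$. This condition holds for every $\gamma$ if $1/2\le\beta\le1$, and for all sufficiently large $\gamma$ if $\beta<1/2$.*
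3. *With MEDIAN, $N_{\rm fix}\le(2+o(1))N_0$ for all parameter values.*

Together, the three theorems give the main result.

**Corollary 5.** *For all parameter values,*

$$N_{\rm exp}=(1+o(1))N_0,\qquad (1-o(1))N_0\le N_{\rm fix}\le(2+o(1))N_0 .$$

*If $1/2\le\beta\le1$, then $N_{\rm fix}=(1+o(1))N_0$ for every abstention exponent. When $C_1<1$, this equality holds for no other $\beta>0$.*

For $\beta\ge1$, Theorem 2 shows that $N_0$ remains the exact answer if expected cost is counted only on oracles satisfying Assumption 1.

To restate the result as an estimation error, let $\delta\to0$ and $L/n\to0$, and put $\epsilon_0=\frac12\big(L/(2KAC_3^2n)\big)^{1/\kappa}$. At accuracy $t\epsilon_0$ we have $N_0=t^{-\kappa}n$. Hence the optimal error with $n$ queries is $(1+o(1))\epsilon_0$ under the condition of Theorem 4(2). In all cases it lies between $(1-o(1))\epsilon_0$ and $(2^{1/\kappa}+o(1))\epsilon_0$.

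## V. Conclusion

We have found the exact leading constant for learning a threshold from a noisy, abstaining oracle. It holds for every $\beta>0$ under an expected budget, and for $1/2\le\beta\le1$ under a fixed budget, with any abstention exponent. Outside that range, a fixed budget can be strictly more expensive, by a factor of at most two. The exact size of that factor remains open.

## Appendix

### A. Proofs for the Lower Bounds

**The oracles.** Let $\omega=2\epsilon(1+\epsilon)$ and $\xi=B\omega^\beta$. Use the coordinate $z$ defined by $x=\frac12+\omega z$. Fix a shift $s\in[0,1/4]$, and call $[0,1+s)$ the *window*.

Outside the window, all our oracles answer with certainty: $-1$ on the left and $+1$ on the right. Inside it, they share the answer rate

$$
r=a\big(\omega\max\{z,1+s-z\}\big)=(1+o(1))A\omega^\gamma\rho(z),\qquad \rho(z)=\max\{z,1+s-z\}^\gamma,
$$

where the $o(1)$ is uniform in $z$. For $i\in\{0,1\}$, put $z_i=z-is$. The oracle $P_i^\pm$ has label mean $\xi f_i^\pm(z)$ in the window, where

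$$
(f_i^+,f_i^-)=
\begin{cases}
\big(-(1-z_i)^\beta,\ -(1-z_i)^\beta\big), & z_i<0,\\
\big(z_i^\beta,\ -(1-z_i)^\beta\big), & 0\le z_i<1,\\
\big(z_i^\beta,\ z_i^\beta\big), & z_i\ge1 .
\end{cases}
$$

For small $\epsilon$, $P_i^+$ satisfies Assumption 1 with its threshold at $z=is$, and $P_i^-$ does so with its threshold at $z=1+is$. The noise condition can be read from the display. The abstention condition holds because all four thresholds lie in $[0,1+s]$. Within *pair $i$*, the thresholds are $\omega>2\epsilon$ apart.

A *strategy* chooses a number $y_t$ as a function of the first $t$ query points, with $|y_t|$ bounded by a constant. It answers query $t$ like the oracles above, except that in the window its label mean is $\xi y_t$. The *cost* of this query to $P_i^\pm$ is $\rho(z)(y_t-f_i^\pm(z))^2$ in the window, and $0$ outside.

**Lemma 6.** *Let $K'>0$ and $\eta\in(0,1)$ be constants, and let $n=\lfloor(1-\eta)N_0K/K'\rfloor$. Suppose a strategy ensures that, after any $n$ queries, both members of some pair have total cost at most $K'n$. Against this strategy, every $(\epsilon,\delta)$-correct algorithm stops within $n$ queries with probability $o(1)$, uniformly over algorithms.*

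*Proof.* Truncate the run after $n$ queries, and pad shorter runs with queries at $x=0$. Let $Q$ be the law of the run under the strategy, including the algorithm's random bits. For each of the four oracles $P$, let $\ell_P=\ln(dQ/dP)$.

The query rule and the answer rates cancel in this ratio. A query therefore contributes only if it is in the window and returns a label $Y$. It then contributes $\ln\frac{1+Y\xi y_t}{1+Y\xi f(z)}$, where $\xi f$ is the label mean of $P$.

Put $I=\frac12A\omega^\gamma\xi^2$. By Taylor expansion, the conditional mean of the contribution under $Q$ is

$$
r\big(\tfrac12\xi^2(y_t-f(z))^2+O(\xi^3)\big)=I\,(\text{cost}+o(1)),
$$

and its conditional second moment is $O(I)$. Also $IKN_0=(1+\epsilon)^\kappa L$, so $In=O(L)$. Thus

$$
\ell_P=I\cdot(\text{total cost to }P)+o(L)+W_P,
$$

where $W_P$ is a sum of martingale differences with $\mathbb E_QW_P^2=O(L)$.

By Chebyshev's inequality, all four $W_P$ are at most $\eta L/4$, except with probability $O(1/L)$. On that event, both members of some pair have $\ell_P\le(1-\eta/2)L$. Any output is more than $\epsilon$ from the threshold of one of these two.

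Let $E_P$ be the event that the algorithm stops within $n$ queries and misses the threshold of $P$ by more than $\epsilon$. Then

$$
Q\big(E_P,\ \ell_P\le(1-\eta/2)L\big)\le e^{(1-\eta/2)L}P(E_P)\le\delta^{\eta/2}.
$$

So the stopping probability is at most $O(1/L)+4\delta^{\eta/2}$. ∎

From now on, write $e_i=(f_i^++f_i^-)/2$ and $d_i=(f_i^+-f_i^-)/2$. Then $d_i=g(z_i)$ for $0\le z_i<1$, and $d_i=0$ otherwise.

**Proof of Theorem 2.** Take $s=0$ and always play $y=e_0(z)$. A query in the window costs each member of pair $0$ exactly $\max\{z,1-z\}^\gamma g(z)^2\le K$.

This strategy does not depend on the history, so it is an oracle. By Lemma 6 with $K'=K$, a correct algorithm makes at least $(1-\eta-o(1))N_0$ expected queries against it. Let $\eta\to0$.

If $\beta\ge1$ and $1/2\le z\le1$, superadditivity of $t^\beta$ gives

$$
\tfrac12\big(z^\beta-(1-z)^\beta\big)\ge\tfrac12(2z-1)^\beta\ge(z-\tfrac12)^\beta .
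$$

The mirror inequality holds for $z<1/2$. Hence this oracle satisfies Assumption 1 with its threshold at $z=1/2$. ∎

**Proof of Theorem 3.** By Lemma 6, it suffices to find a constant $K'<K$ and a suitable strategy for every large $n$. We take $s>0$ and use two phases.

*First phase.* Play $y=(e_0+e_1)/2$. In the window, the average of the four costs is $\rho V$, where

$$
V=\tfrac12(d_0^2+d_1^2)+\tfrac14(e_0-e_1)^2
$$

is the variance of the four numbers $f_i^\pm(z)$. Call $\Delta=K-\rho V$ the *saving* of the query. The two costs within pair $i$ differ by $2\rho d_i|e_0-e_1|$, which we call the *imbalance*. Outside the window, the saving is $K$ and the imbalance is $0$.

On the fringe $[0,s)\cup[1,1+s)$, one of $d_0,d_1$ is zero. As $s\to0$, the other tends to $1/2$, while $|e_0-e_1|\to1/2$ and $\rho\to1$. Therefore, uniformly on the fringe,

$$
V\to3/16,\quad\text{and both imbalances are eventually at most }1. \tag{4}
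$$

*Second phase.* Put $K_s=(1+2s)^\gamma K$. If $0\le z_i<1$, then $\max\{z,1+s-z\}\le(1+2s)\max\{z_i,1-z_i\}$. Hence $\rho d_i^2\le K_s$ throughout the window.

Suppose the first phase ends with $Tn$ queries left, total saving $Dn$, and total imbalance at most $Gn$ in each pair. Choose the pair $i$ with the smaller average cost. That average is at most $(K(1-T)-D)n$.

Let $G'n$ be the cost to $P_i^+$ minus the cost to $P_i^-$, so that $|G'|\le G$. From now on play

$$y=e_i+\zeta d_i,\qquad \zeta=G'/(4K_sT).$$

Each further query costs $P_i^\pm$ at most $K_s(1\mp\zeta)^2$. The terms linear in $\zeta$ cancel the initial difference. Both final costs, divided by $n$, are therefore at most

$$
K-D+T(K_s-K)+\frac{G^2}{16K_sT}. \tag{5}
$$

In both cases below, $T$ is bounded away from zero, so $y$ is bounded.

*Case 1: $\beta>1$.* Here $K=1/4$. For small $s$ we have $K_s-K\le\gamma s$.

Let $z\in[s,1)$. Then $\rho\le1$, $d_i\le1/2$ and $|e_0-e_1|\le\beta s$, so the imbalance is at most $\beta s$. One of $z$ and $z-s$ lies in $[s,1-s]$. On that interval, convexity gives $g\le g(s)=\frac12-\frac{\beta s}2+o(s)$. Hence, as $s\to0$,

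$$
\rho V\le\tfrac12\big(\tfrac14+g(s)^2\big)+\tfrac14\beta^2s^2=\tfrac14-\tfrac{\beta s}4+o(s).
$$

Combining this with (4), for all small $s$ every query has saving $\Delta\ge s/5$ and imbalance at most $20\beta\Delta$.

Let $t_0=1/(20(\gamma+1))$. End the first phase when the total saving reaches $(\gamma+1)sn$, or when $\lceil t_0n\rceil$ queries remain, whichever happens first. Then $T\ge t_0$, and we may take $G=20\beta((\gamma+1)s+1/n)$. The last term of (5) is thus $O(s^2+1/n)$, with a constant independent of $s$.

If the saving target was reached, then $-D+T(K_s-K)\le-s$. Otherwise $T\le t_0+1/n$, and

$$
-D+T(K_s-K)\le-(1-T)s/5+T\gamma s\le-0.14\,s+O(1/n).
$$

For a small fixed $s$ and all large $n$, (5) is at most $K'=K-s/10$.

*Case 2: $\beta<1/2$.* The function $g_2(z)=\frac12(z^{2\beta}+(1-z)^{2\beta})$ is strictly concave, with maximum $4^{-\beta}$ at $z=1/2$. A variance is at most the corresponding second moment. So for $z\in[s,1)$,

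$$
V\le\tfrac12\big(g_2(z)+g_2(z-s)\big)\le\tfrac12\big(4^{-\beta}+g_2(\tfrac{1+s}2)\big)<4^{-\beta}.
$$

By this and (4), we can fix $s$, depending only on $\beta$, such that $\sup V<4^{-\beta}$.

We have $K\ge2^{-\gamma}4^{-\beta}$ and $\rho\le(1+s)^\gamma$. Hence there are $\Delta_0,C>0$ such that, for all sufficiently small $\gamma\ge0$, every query has saving at least $\Delta_0$ and imbalance at most $C$.

Run the first phase for $\lfloor tn\rfloor$ queries, where $0<t\le1/2$. Since $1/4\le K\le1$, (5) is at most

$$
K-t\Delta_0+\big((1+2s)^\gamma-1\big)+C^2t^2/2+O(1/n).
$$

Choose $t$ so that $C^2t\le\Delta_0$. Then choose a sufficiently small $\gamma_0>0$ so that $(1+2s)^{\gamma_0}-1\le t\Delta_0/4$. For $\gamma\le\gamma_0$ and large $n$, the bound is at most $K'=K-t\Delta_0/8$. ∎

### B. Proofs for the Upper Bounds

Throughout, $\eta$ is fixed and $\epsilon,\delta$ are sufficiently small. The constant in $O(\eta)$ is absolute. Other constants may depend on $\eta$ and the model parameters. Since $\beta>0$, we have $\tau\to0$ and $m_0/L\to\infty$.

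Localization uses a standard bisection with a geometric schedule.

**Lemma 7.** *Under Assumption 1, for $\ell\in(0,1)$ and $L\ge1$, at most $C\ell^{-\kappa}L$ queries suffice to find a subinterval of $[0,1]$ of length $\ell$ that contains $\theta$ with probability at least $1-\delta$. Here $C$ depends only on the model parameters.*

*Proof.* Let $\ell_k=(3/4)^k$, and let $k_1$ be the first index with $\ell_{k_1}\le\ell$. Start from $[0,1]$. In round $k=0,\dots,k_1-1$, query the midpoint of the current interval

$$n_k=\left\lceil\frac{4(L+k_1-k)}{AB^2(\ell_k/4)^\kappa}\right\rceil$$

times and add the responses, counting $\perp$ as $0$. Discard the rightmost quarter if the sum is nonnegative, and the leftmost quarter otherwise. At the end, enlarge the interval to length $\ell$.

Suppose $\theta$ lies in the leftmost quarter. The midpoint then has $r\ge A(\ell_k/4)^\gamma$ and $\mu\ge b:=B(\ell_k/4)^\beta$. By Hoeffding's lemma, a response $Y$ satisfies

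$$\mathbb Ee^{-bY}\le1-r+re^{-b^2/2}\le e^{-rb^2/4}.$$

So $\theta$ is discarded with probability at most $\delta e^{-(k_1-k)}$. The rightmost quarter is symmetric, and the middle half is never discarded. These probabilities sum to less than $\delta$.

Finally, $\ell_k>\ell(4/3)^{k_1-k-1}$. Hence $\sum_kn_k$ is at most a constant times $\ell^{-\kappa}\sum_{j\ge1}(L+j)(3/4)^{\kappa j}$, which is $O(\ell^{-\kappa}L)$. ∎

Choose the constant $M\ge2$ so large that Lemma 7, with $\ell=Mh$, uses at most $\eta N_0$ queries.

For the next lemma, condition on everything before the walk and ignore the query cap. Let $\mu_j$ be the mean of LABEL$(j)$.

**Lemma 8.** *Let $|c'|<1$ and $16\le k\le3m$. Let $\lambda:[x_0,x_J]\to\mathbb R$ be a fixed function, bounded in absolute value by $C\tau$ and $(C\tau/h)$-Lipschitz, for a constant $C$. Suppose that*

$$\lambda(z)\,(\mu_{j(z)}-c')\ge\lambda(z)^2\quad\text{for all }z. \tag{6}$$

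*Then, with probability at least $1-\delta$, WALK$(c',k)$ satisfies $\sum_{t=1}^k\lambda(Z_t)^2\le2L+O(\sqrt L)$.*

*Proof.* Put $\sigma=h/\sqrt k$ and $\lambda_t=\lambda(Z_t)$. Each step has length at most $2\sigma\le h/2$. At distance less than $h/2$ from either end, the deterministic label pushes the walk inward. So the walk stays in $[x_0,x_J]$.

Let $\Lambda$ be an antiderivative of $\lambda$. The Lipschitz bound gives

$$\Lambda(Z_{t+1})\le\Lambda(Z_t)-\sigma\lambda_t(Y_t-c')+2\sigma^2C\tau/h .$$

The oscillation of $\Lambda$ is at most $C\tau Mh$. Summing over $t$ shows that, on every path,

$$\sum_t\lambda_t(Y_t-c')\le C(M+2)\tau\sqrt k=O(\sqrt L). \tag{7}$$

By Hoeffding's lemma, the partial products of $\exp\big(\lambda_t(\mu_{j(Z_t)}-Y_t)-\lambda_t^2/2\big)$ form a supermartingale. By Markov's inequality, with probability at least $1-\delta$,

$$\sum_t\lambda_t(\mu_{j(Z_t)}-Y_t)\le L+\tfrac12\sum_t\lambda_t^2. \tag{8}$$

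Add (7) and (8), and bound the left side from below using (6). ∎

**Proof of Theorem 4.** We show that the error is at most $(1+4\eta)\epsilon=w/2+2h$ with probability at least $1-7\delta$. We then count queries and rescale.

*Screening and caps.* This paragraph and the next apply to every oracle. By the multiplicative Chernoff bounds, except with probability $(M+1)e^{-\eta^2L/(3\tau)}\le\delta$,

$$
r(x)<r_0\ \text{ at quiet points},\qquad r(x)\ge(1-2\eta)r_0\ \text{ at all other grid points}. \tag{9}
$$

Given (9), every later query is answered with conditional probability at least $(1-2\eta)r_0$. Since $(1+4\eta)(1-2\eta)\ge1+\eta$, comparison with a binomial shows that a batch of $k$ labels exceeds its cap with probability at most $e^{-\eta^2k/3}$. This is at most $\delta$, because $k\ge k_0$ and $k_0/L\to\infty$. There are at most three batches. We may therefore analyze the uncapped procedures and add $3\delta$ to the failure probability.

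*Position of the grid.* Now assume Assumption 1, successful localization, and (9). A quiet point $x$ has $A|x-\theta|^\gamma<A(vw)^\gamma$. This is impossible if $\gamma=0$, and gives $|x-\theta|<vw$ otherwise. Whether or not a quiet point exists, it follows that

$$x_0<\theta+vw,\qquad x_J\ge\theta. \tag{10}$$

If $J\le1$, then $\theta$ lies in $[x_0-w,x_J]$, which has length at most $w+h$, so the output is accurate.

Assume $J\ge2$. For every $0\le j\le J$,

$$
x_j\ge\theta+vw\ \Rightarrow\ \mu_j\ge c+\tau,\qquad
x_j<\theta-uw\ \Rightarrow\ \mu_j\le c-\tau. \tag{11}
$$

For interior indices this follows from (1) and Assumption 1. At the two ends it follows from (10), since $\mu_0=-1$ and $\mu_J=1$.

*Accuracy of MEDIAN.* Let $\lambda$ equal $-\tau$ up to $\theta-uw-2h$, equal $0$ on $[\theta-uw-h,\ \theta+vw+h]$, and equal $\tau$ from $\theta+vw+2h$ onward. Interpolate linearly in between. Since $|x_{j(z)}-z|\le h/2$, (11) implies (6) with $c'=c$.

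By Lemma 8, with probability at least $1-\delta$, at most $(2L+O(\sqrt L))/\tau^2\le m$ of the $2m+1$ positions lie outside

$$[\theta-uw-2h,\ \theta+vw+2h].$$

The median then lies in this interval. The interval has center $\theta+(v-u)w/2$ and half-length $w/2+2h$, as required.

*Accuracy of VERIFY.* The index $j$ exists because $\hat\mu_0=-1<c<1=\hat\mu_J$. Given the pilot, the test labels are independent with mean $p\mu_j+(1-p)\mu_{j+1}$.

If $x_j\ge\theta+vw$ or $x_{j+1}<\theta-uw$, then by (11) this mean is at least $\tau$ away from $c$. By Hoeffding's inequality, the test then accepts with probability at most

$$\exp\big(-m(1-\eta)^2\tau^2/2\big)\le\delta,$$

because $(1+3\eta)(1-\eta)^2\ge1$. In every other case $x_j\in[\theta-uw-h,\ \theta+vw]$, and acceptance gives error at most $w/2+h$. A call to MEDIAN adds at most $\delta$ to the failure probability.

*Accuracy of FIXED with a quiet point.* Here $x_0$ is quiet, so $|x_1-\theta|<vw+h$. With probability at least $1-2\delta$, we have $|\hat\mu-\mu_1|\le\tau$. On this event:

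- if $\theta\le x_1$, then $B(x_1-\theta)^\beta\le\tau+\hat\mu$;
- if $\theta>x_1$, then $B(\theta-x_1)^\beta\le\tau-\hat\mu$.

So the interval (2) contains $\theta$. It remains to bound its length.

Since $\beta\le1$ and $0\le c\le\tau$, the function

$$y\mapsto\big((\tau+y)/B\big)^{1/\beta}+\big((\tau-y)/B\big)^{1/\beta}$$

is even and convex on $[-c,c]$. By (1), it equals $vw+uw=w$ at the endpoints. Hence the length is at most $w$ if $|\hat\mu|\le c$. If $|\hat\mu|>c$, then $F(\tau-|\hat\mu|)\le uw$ and $F(\tau+|\hat\mu|)\le vw+h$, so the length is at most $w+h$.

*Accuracy of FIXED with no quiet point.* Now $x_0\le\theta\le x_J$. Put

$$\psi(t)=B\min\{t^\beta,h^{\beta-1}t\},\qquad \lambda(z)=\operatorname{sgn}(z-\theta)\,\psi\big((|z-\theta|-h)_+\big).$$

On $[x_0,x_J]$ we have $|\lambda|\le B(Mh)^\beta=O(\tau)$. The Lipschitz constant of $\lambda$ is at most $Bh^{\beta-1}=O(\tau/h)$.

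If $\lambda(z)>0$, then $x_{j(z)}-\theta>z-\theta-h>0$. So $j(z)\ne0$ and $\mu_{j(z)}\ge\lambda(z)$. The negative case is symmetric, and (6) holds with $c'=0$.

Also $|\lambda(z)|\ge B(|z-\theta|-2h)_+^\beta$ and $m\tau^2\ge2(1+3\eta)L$. By Lemma 8, $\theta$ belongs to the set $\Theta$ in (3) with probability at least $1-\delta$.

To bound the diameter of $\Theta$, suppose $|\theta'-\theta''|\ge w+4h$. For each $t$, the numbers $q'=(|Z_t-\theta'|-2h)_+$ and $q''=(|Z_t-\theta''|-2h)_+$ sum to at least $w$. The map $q\mapsto q^{2\beta}$ is convex if $\beta\ge1/2$ and subadditive otherwise. Therefore

$$
\tfrac12\big((q')^{2\beta}+(q'')^{2\beta}\big)\ge w^{2\beta}\min\{4^{-\beta},\tfrac12\}\ge w^{2\beta}g(v)^2=\tau^2/B^2 .
$$

The second inequality uses the hypothesis $g(v)^2\le1/2$, and the bound $g(v)\le2^{-\beta}$ that follows from concavity. Summing over $t$ shows that $\theta'$ and $\theta''$ cannot both lie in $\Theta$. So $\Theta$ has diameter at most $w+4h$, and the error is at most $w/2+2h$.

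If $1/2\le\beta\le1$, the hypothesis holds because $g(v)^2\le4^{-\beta}\le1/2$. If $\beta<1/2$, note that $v^\gamma\ge K\ge1/4$. Thus $v\to1$ and $g(v)^2\to1/4$ as $\gamma\to\infty$, so the hypothesis holds for large $\gamma$.

*Failure probability.* Localization and screening contribute $\delta$ each, the caps $3\delta$, and the finishing procedure at most $2\delta$. The total is at most $7\delta$.

*Number of queries.* The following bounds hold on every run, for every oracle:

- Localization uses at most $\eta N_0$ queries, and screening uses $O(\tau N_0)=o(N_0)$.
- FIXED uses at most $(1+O(\eta))N_0$, by (1) and the cap.
- MEDIAN uses at most $(2+O(\eta))N_0$.
- VERIFY uses at most $(1+O(\eta))N_0$ before any call to MEDIAN.

It remains to show that VERIFY calls MEDIAN with probability $o(1)$, uniformly over all oracles. Assume (9) and ignore the caps, which changes this probability by at most $4\delta$. Both $k_0\tau^2$ and $m\tau^2$ tend to infinity. By Hoeffding's inequality, with probability $1-o(1)$, all of the at most $M+1$ pilot averages and the test average are within $\eta\tau/2$ of their conditional means. The test average is then within $\eta\tau$ of $p\hat\mu_j+(1-p)\hat\mu_{j+1}=c$, so the test accepts. The expected number of queries is therefore at most $(1+O(\eta))N_0$.

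*Rescaling.* Run the algorithm with inputs $\epsilon/(1+4\eta)$ and $\delta/7$. It is then $(\epsilon,\delta)$-correct, and $N_0$ is multiplied by $(1+4\eta)^\kappa(1+o(1))$. Taking the upper limit in $(\epsilon,\delta)$ and then letting $\eta\to0$ proves all three claims. ∎
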